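# Optimal Remainders in the Non-uniform Concentration Inequality for Randomized Orthogonal Array Sampling of Hölder Functions

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $f:[0,1]^3\to\mathbb R$ be non-constant and $\alpha$-Hölder, and let $W$ be the standardized estimator of $\int f$ based on a randomized orthogonal array of strength two with $q$ levels and $q^2$ runs. Laipaporn and Neammanee stated a non-uniform concentration inequality for $W$ with remainder $O(q^{-1/2})$. We find the best remainder valid for all such arrays, by constructing examples and proving matching upper bounds.

If $0<\alpha<1$ and $f$ is not a sum of functions of two variables, the best remainder has order $q^{-(1+\alpha)/(1-\alpha)}$. When such sums are allowed, there is a jump at $\alpha=1/2$. At this exponent the best remainder is $o(q^{-3/2})$. Below it the inequality can fail with every remainder tending to zero: for a single integrand, every centred law of variance at most one is a subsequential limit law of $W$. We also find the best remainder for $1/2<\alpha<1$, and show that it is exponentially small in $q$ for $\alpha=1$.

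**Keywords :** Computer experiment, orthogonal array sampling, concentration function, Hölder continuity, lower bound.

**2020 Mathematics Subject Classification :** 60E15, 60F05, 62E20, 65C05.

## 1 Introduction and Main Results

Suppose that we wish to know $\mu=\int_{[0,1]^3}f(x)\,dx$ and that each evaluation of $f$ is expensive. Owen [11] and Tang [14] proposed choosing the evaluation points with an orthogonal array, so that all bivariate margins are stratified. We consider the design studied by Loh [9].

Write $[q]=\{0,\dots,q-1\}$, where $q\ge2$. Let $L\subset[q]^3$ be the set of rows of an array in $OA(q^2,3,q,2)$. Thus prescribing any two coordinates determines exactly one element of $L$. Let

(a) $\pi_1,\pi_2,\pi_3$ be uniform random permutations of $[q]$,

(b) $X(v)$ be uniform on the cell $(v+[0,1]^3)/q$ for $v\in[q]^3$, and

(c) all these permutations and points be independent.

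Put $\Lambda=\{(\pi_1\ell_1,\pi_2\ell_2,\pi_3\ell_3):\ell\in L\}$ and
$$\hat\mu=\frac1{q^2}\sum_{v\in\Lambda}f(X(v)),\qquad \sigma^2=\operatorname{Var}\hat\mu,\qquad W=\frac{\hat\mu-\mu}{\sigma}.$$
If $f$ is continuous and non-constant, then $\sigma>0$ for every $q$.

Let $P_r$ denote integration over $x_r$, and let $f_{\rm rem}=(1-P_1)(1-P_2)(1-P_3)f$. We call $f$ *degenerate* if $f_{\rm rem}=0$, that is, if $f$ is a sum of functions of two variables. The design is most effective for these integrands. A continuous $f$ is non-degenerate exactly when its alternating sum over the vertices of some axis-parallel box is non-zero.

Central limit theorems for $\hat\mu$ were proved by Loh [9, 10] and by He and Qian [6]. They give a normal limit for $W$ in the non-degenerate case. He and Zhu [7] treated non-constant $C^1$ integrands for a related stratified design. In 2006, Laipaporn and Neammanee gave the following statement.

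**Theorem 1.1** *(As stated in [8]) If $\int f^4<\infty$ and $\sigma>0$, then there is a constant $C$ such that, for $z,\lambda\ge0$ and as $q\to\infty$,*
$$P(z\le W\le z+\lambda)\le\frac{C\lambda+O(q^{-1/2})}{1+z}.$$

Non-uniform bounds for the normal approximation were obtained later under moment conditions (see Rerkruthairat and Thongtha [13]). We know of no published remainder of smaller order than $q^{-1/2}$. Moment conditions alone cannot give $o(1/q)$, because for an indicator function $q^2\hat\mu$ is an integer with standard deviation $O(q)$.

We determine how small the remainder can be when $f$ is Hölder continuous. We use the maximum norm on the cube. For $0<\alpha\le1$, $C^\alpha$ denotes the class of functions with $|f(x)-f(y)|\le H|x-y|^\alpha$ for some $H$; from now on, $\alpha=1$ means Lipschitz.

**Theorem 1.2** *(Failure below exponent $1/2$) Let $\omega:(0,1]\to(0,\infty)$ be non-decreasing, with $\omega(\delta)/\sqrt\delta\to\infty$ as $\delta\to0$. There is a non-constant continuous $f$, depending only on $x_1,x_2$, such that $|f(x)-f(y)|\le\omega(|x-y|)$ for $x\ne y$ and the following holds for any choice of the arrays. Every law with mean zero and variance at most one is the limit law of $W$ along some sequence $q\to\infty$. In particular,*
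$$\limsup_{q\to\infty}P(z\le W\le z+\lambda)=\frac1{1+z^2}\qquad\text{for all }z\ge0,\ \lambda>0. \tag{1.1}$$

The right side of (1.1) is Cantelli's bound, which holds for every standardized random variable. Since it does not depend on $\lambda$, Theorem 1.1 is false as stated. The moment estimate in [8, Lemma 2.2(ii)] is the one that holds when $\sigma$ has order $1/q$, so non-degeneracy should be regarded as a tacit hypothesis there.

For $0<\alpha<1$, define
$$\gamma_1=\frac{1+\alpha}{1-\alpha},\qquad \gamma_0=\frac{2\alpha}{1-\alpha}-\frac{1-\alpha}{2\alpha}.$$

**Theorem 1.3** *(Lower bounds for the remainder)*

(i) *Let $0<\alpha<1$. There are a non-degenerate $f\in C^\alpha$ and $c>0$ such that, for all $q$ and all arrays,*
$$\max_{|z|\le2}P(W=z)\ge cq^{-\gamma_1}.$$

(ii) *Let $1/2\le\alpha<1$ and $0<\varepsilon_q\to0$. There is a non-constant degenerate $f\in C^\alpha$ such that, for infinitely many $q$ and all arrays,*
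$$\max_{|z|\le2}P(W=z)\ge\varepsilon_qq^{-\gamma_0}.$$

(iii) *There is a non-constant infinitely differentiable $f$ such that, for every even $q$ and a suitable array, $W$ has an atom of mass at least $8^{-q}$.*

These examples are extremal, apart from the constants in (i) and the base of the exponential in (iii).

**Theorem 1.4** *(Matching upper bounds) Let $f\in C^\alpha$ be non-constant. In each case below there are $C,c>0$ such that, for all large $q$, all arrays, all $z\in\mathbb R$ and $0\le\lambda\le1$,*
$$P(z\le W\le z+\lambda)\le Ce^{-c|z|}(\lambda+r_q). \tag{1.2}$$

(i) *If $0<\alpha<1$ and $f$ is non-degenerate, then $r_q=q^{-\gamma_1}$.*

(ii) *If $1/2\le\alpha<1$, then $r_q=o(q^{-\gamma_0})$.*

(iii) *If $\alpha=1$, then $r_q=e^{-cq}$.*

*Moreover, $W$ converges in law to $N(0,1)$ whenever $\alpha\ge1/2$.*

For $z\ge0$, summation over intervals removes the restriction $\lambda\le1$. Note that $\gamma_1>1$, and that $\gamma_0=3/2$ at $\alpha=1/2$. Thus the modulus $\sqrt\delta$ guarantees the remainder $o(q^{-3/2})$, while no modulus of larger order guarantees a remainder tending to zero.

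The proof of Theorem 1.2 follows the category method that Volný [15] used for limit laws of ergodic sums. For Theorem 1.4 we bound the characteristic function in terms of an almost subadditive function of the frequency. The use of differences of frequencies goes back to Halász [5] and to Bentkus and Götze [2]. Section 2 contains the auxiliary results, and the theorems are proved in Section 3.

## 2 Auxiliary Results

Put
$$Y_v=f(X(v)),\quad S=\sum_{v\in\Lambda}Y_v,\quad s=q^2\sigma,\quad \phi(\theta)=Ee^{\mathrm i\theta S},\quad \beta=\frac1\alpha-1.$$
For $\alpha<1$ we have $\gamma_1=1+2/\beta$ and $\gamma_0=2/\beta-\beta/2$.

Let $I_i=[i/q,(i+1)/q]$. In one or three dimensions, $\mathcal E$ replaces a function by its average on each cell, and $\|\cdot\|$ is the $L^2$ norm. Positive constants $c,C$, and the meaning of "large $q$", may depend on $f$ and $\alpha$ but not on the array.

The first lemma is a standard variance computation (cf. [11]).

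**Lemma 2.1** *Let $(h_v)$ be a real array, and let $h^\circ$ be its orthogonal projection on the arrays with zero sum along every axis-parallel line. Then*
$$E\sum_{v\in\Lambda}h_v=\frac1q\sum_vh_v,\qquad \operatorname{Var}\sum_{v\in\Lambda}h_v=\frac q{(q-1)^2}\sum_v(h_v^\circ)^2. \tag{2.1}$$
*Consequently, for continuous $f$,*
$$s^2=q^2\|f-\mathcal Ef\|^2+\frac{q^4}{(q-1)^2}\|\mathcal Ef_{\rm rem}\|^2,\qquad \frac sq\to\|f_{\rm rem}\|. \tag{2.2}$$

**Proof.** The sum of $h-h^\circ$ over $\Lambda$ is not random. According as $v,w$ agree in three, two, one or no coordinates, $P(v,w\in\Lambda)$ equals
$$\frac1q,\qquad 0,\qquad \frac1{q(q-1)},\qquad \frac{q-2}{q(q-1)^2}.$$
For fixed $v$, the sums of $h_w^\circ$ over the last two classes are $3h_v^\circ$ and $-h_v^\circ$. This gives (2.1). To obtain (2.2), condition on $\Lambda$ and take $h_v=EY_v$. □

**Lemma 2.2** *Let $g:[0,1]\to\mathbb R$ be $\alpha$-Hölder with constant $H$ and have oscillation at least $\delta>0$. For $\theta>0$ and an interval $I\subset[0,1]$, put*
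$$D_I(g)=\min_{\zeta\in\mathbb C}\int_I|e^{\mathrm i\theta g}-\zeta|^2.$$
*Fix $\theta_0>0$. In (i) and (ii), constants and thresholds depend only on $\alpha,H,\delta,\theta_0$.*

(i) $\sum_iD_{I_i}(g)\ge c\min(\theta^2q^{-2-\beta},\theta^{-\beta})$.

(ii) *If $\theta\ge\theta_0$ and $q$ is large, then $\sum_iD_{I_i}(g)\ge c\theta^{-\beta}$ or $D_{[0,1]}(g)\ge cq^{\alpha-1}$.*

(iii) *If $\alpha<1$, then $q^{2+\beta}\|g-\mathcal Eg\|^2\to\infty$.*

**Proof.** Suppose that $g$ has oscillation $o>0$ on $I$, and let $h=\min(o,1/\theta)$. Then $g(I)$ contains at least $o/(2h)$ disjoint open intervals of length $h$. The first and last thirds of any one of them each have a preimage in $I$ of measure at least $(h/(3H))^{1/\alpha}$. The map $u\mapsto e^{\mathrm i\theta u}$ sends these thirds to arcs at distance at least $\theta h/4$, so any $\zeta$ is at distance at least $\theta h/8$ from one of the arcs. Hence
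$$D_I(g)\ge c\,o\,\theta^2\min(o,1/\theta)^{2+\beta}. \tag{2.3}$$
Let $o_i$ be the oscillation on $I_i$, so that $\sum o_i\ge\delta$.

(i) The $o_i$ which are at least $\delta/(2q)$ have sum at least $\delta/2$. Apply (2.3) to them.

(ii) If $\theta\le q^\alpha$, then (2.3) gives $D_{[0,1]}(g)\ge c\theta^{-\beta}\ge cq^{\alpha-1}$.

Let $\theta>q^\alpha$, and call $I_i$ steep if $o_i\ge1/(2\theta)$. If the oscillations of the steep intervals have sum at least $\delta/6$, then (2.3) gives the first alternative.

Otherwise, fix $\zeta$. The set
$$B=\{u\in g([0,1]):\operatorname{Re}(\bar\zeta e^{\mathrm i\theta u})\le0\}$$
has measure at least $\delta/2-\pi/\theta\ge\delta/3$. The images of the non-steep intervals cover a part of $B$ of measure at least $\delta/6$, so at least $\delta\theta/3$ of these images meet $B$. On each corresponding interval, $|e^{\mathrm i\theta g}-\zeta|\ge1/2$. Thus $D_{[0,1]}(g)\ge\delta\theta/(12q)\ge cq^{\alpha-1}$.

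(iii) Put $p=3+\beta$. Letting $\theta\to0$ in (2.3) gives $\|g-\mathcal Eg\|^2\ge c\sum o_i^p$. Suppose that $q^{2+\beta}\|g-\mathcal Eg\|^2$ is bounded along a subsequence. Along it, the piecewise linear interpolants $g_q$ of $g$ at the points $i/q$ satisfy
$$\int|g_q'|^p\le q^{p-1}\sum_io_i^p\le C.$$
By weak compactness, $g$ is absolutely continuous with $g'\in L^2$. For such functions $q^2\|g-\mathcal Eg\|^2\to\|g'\|^2/12$. Indeed, this is clear for continuously differentiable functions, and it extends by density and Poincaré's inequality. Since $\|g'\|>0$ and $\beta>0$, we have a contradiction. □

Let $Y_v'$ be an independent copy of $Y_v$, and define
$$V(\theta)=q^2\|e^{\mathrm i\theta f}-\mathcal Ee^{\mathrm i\theta f}\|^2=\frac1q\sum_v\big(1-|Ee^{\mathrm i\theta Y_v}|^2\big)=\frac2q\sum_vE\sin^2\frac{\theta(Y_v-Y_v')}2.$$
The last expression shows that $\sqrt V$ is even and subadditive.

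**Lemma 2.3** *If $f\in C^\alpha$ is non-constant, then*
$$V(\theta)\ge c\min(\theta^2q^{-\beta},q^2|\theta|^{-\beta})\qquad(\theta\neq0). \tag{2.4}$$
*If also $\alpha<1$, then $q^\beta s^2\to\infty$.*

**Proof.** By continuity, there are $\delta>0$ and a set of positive measure of lines, all parallel to one axis, on which $f$ has oscillation at least $\delta$. Along these lines $\mathcal Ef$ and $\mathcal Ee^{\mathrm i\theta f}$ are constant on the interior of each $I_i$. Integrating Lemma 2.2(i) over the lines gives (2.4). The last assertion follows from Lemma 2.2(iii), Fatou's lemma and (2.2). □

**Lemma 2.4** *Suppose that $f$ is continuous and non-degenerate, or that $f\in C^{1/2}$ is degenerate and non-constant. Then $Ee^{c|W|}\le C$ for large $q$.*

**Proof.** In the first case $s\ge cq$. Hoeffding's inequality, conditionally on $\Lambda$, gives the required bound for $(S-E[S|\Lambda])/s$. It remains to treat
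$$M=E[S|\Lambda]-ES=\sum_{v\in\Lambda}h_v^\circ,\qquad h_v=EY_v.$$
We apply the moment argument of Chatterjee [3] to the exchangeable pair of [9].

Obtain $M'$ by interchanging two random distinct levels of the first coordinate. Then $E[M'-M|\Lambda]=-2M/(q-1)$. For integers $p\ge1$, exchangeability gives
$$EM^{2p}=\frac{q-1}4E(M'-M)(M'^{\,2p-1}-M^{2p-1})\le\frac{pq}2E(M'-M)^2M^{2p-2}.$$
By Hölder's inequality, $\|M\|_{2p}\le\sqrt{pq}\,\|M'-M\|_{2p}$.

Given the two levels, $M'-M$ is a signed sum of four centred variables of the form $\sum_jh^\circ_{i,j,\pi(j)}$, each with $\pi$ a uniform permutation. Exposing $\pi$ one value at a time gives bounded martingale differences. By Azuma's inequality, each of the four variables has $L^{2p}$ norm at most $C\sqrt{pq}$. Thus $\|M/s\|_{2p}\le Cp$, which suffices.

In the second case, write $f=\mu+\sum_uf_u$, where the $f_u$ are the six ANOVA terms in one or two variables. The functions $f_u-\mathcal Ef_u$ are orthogonal. Since $\Lambda$ has strength two,
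$$E[S|\Lambda]=ES,\qquad \operatorname{Var}(S|\Lambda)\le6q^2\sum_u\|f_u-\mathcal Ef_u\|^2=6s^2.$$
Also $|Y_v-EY_v|\le Cq^{-1/2}\le Cs$ by Lemma 2.3. Bernstein's inequality, conditionally on $\Lambda$, completes the proof. □

The next lemma uses the size-bias method for lower tails (see [1]).

**Lemma 2.5**

(i) *Let $(A_l)$ and $(B_l)$ be two families of disjoint subsets of $[q]$, each subset having at most two elements. Let $T=\sum_lT_l$, where $T_l\in[0,1]$ is a function of $\pi_2|_{A_l}$ and $\pi_3|_{B_l}$. Then $Ee^{-T}\le e^{-ET/10}$.*

(ii) *Let $T=\sum_{v\in\Lambda}\psi_v$, where $\psi_v\in[0,1]$ are constants. Then $Ee^{-T}\le Ce^{-c\sqrt{ET}}$, with absolute constants.*

**Proof.** We may assume $ET>0$. Suppose that $T^*$ has the size-biased law of $T$, and that $E[T^*-T|T]\le B$ with $B\ge1$. By Jensen's inequality, for $u\ge0$,
$$E[Te^{-uT}]=ET\,Ee^{-uT^*}\ge e^{-uB}\,ET\,Ee^{-uT}.$$
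Dividing by $Ee^{-uT}$ and integrating over $[0,1]$, we obtain
$$Ee^{-T}\le e^{-ET/(2B)}. \tag{2.5}$$

(i) Choose $l$ with probability $ET_l/ET$. Draw new values of $\pi_2|_{A_l}$ and $\pi_3|_{B_l}$, independently of the permutations, from their law weighted by $T_l$. Install them by at most four successive transpositions. The resulting permutations are uniform subject to these values, so the new sum $T^*$ is size-biased. At most five summands change, and (2.5) applies with $B=5$.

(ii) Put $m=ET$, $m_{r,i}=q^{-1}\sum_{v:v_r=i}\psi_v$ and $M=\max_{r,i}m_{r,i}$. For a maximizing pair $(r,i)$, keep only the terms with $v_r=i$ and condition on $\pi_r$. Part (i), applied to the other two permutations, gives $Ee^{-T}\le e^{-M/10}$.

For a second bound, choose $w\in\Lambda$ uniformly, and independently choose $v\in[q]^3$ with probability $\psi_v/(qm)$. Apply the transposition $(v_r\ w_r)$ to the $r$th coordinate of $\Lambda$, for $r=1,2,3$. Given $v$, the new permutations are uniform subject to sending a uniformly chosen element of $L$ to $v$. Hence the new set has the law of $\Lambda$ conditioned to contain $v$, and its weight $T^*$ is size-biased.

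Take the points $x\in\Lambda$ with $x_r=i$, replace $x_r$ by $i'$, and let $F_r(i,i')$ be the total $\psi$-weight of the resulting points. At most twelve points $x\in\Lambda$ have $x_r\in\{v_r,w_r\}$ for two or more $r$. Therefore
$$T^*-T\le12+\sum_{r=1}^3\big(F_r(w_r,v_r)+F_r(v_r,w_r)\big).$$
Strength two gives $q^{-1}\sum_iF_r(i,i')=m_{r,i'}$. Given $\Lambda$, the level $w_r$ is uniform and independent of $v$, and $P(v_r=i)\le M/m$. Thus
$$E[F_r(w_r,v_r)|\Lambda]\le M,\qquad E[F_r(v_r,w_r)|\Lambda]\le\frac Mm\sum_{i'}m_{r,i'}=M.$$
By (2.5), $Ee^{-T}\le\exp(-m/(24+12M))$. Use the first bound when $M\ge\sqrt m$, and this one otherwise. □

The function $V$ measures only the randomness inside the cells. To measure the contribution of the permutations, let $\Delta_{ii'}(j,j',k,k')$ be the alternating sum of $Y$ over $\{i,i'\}\times\{j,j'\}\times\{k,k'\}$. For $i\ne i'$, put
$$d_{ii'}(\theta)=E\sin^2\big(\theta\Delta_{ii'}(j,j',k,k')/2\big),$$
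where $(j,j')$ and $(k,k')$ are uniform pairs of distinct levels, independent of each other and of $Y$.

Call $K\ge0$ *admissible* for $\theta$ if, for some integer $N\ge1$, at least $KN^2q$ unordered pairs $\{i,i'\}$ satisfy
$$q\,d_{ii'}(N\theta)\ge K^2.$$
The admissible numbers form an interval containing $0$ and contained in $[0,\sqrt q]$. Let $\kappa(\theta)$ be their supremum, and set
$$\rho(\theta)=\max\big(\sqrt{V(\theta)},\kappa(\theta)\big).$$

**Lemma 2.6** *The function $\rho$ is even, and $\rho(\theta-\theta')\le2\max(\rho(\theta),\rho(\theta'))$. For $q\ge144$,*
$$|\phi(\theta)|\le Ce^{-c\rho(\theta)}.$$

**Proof.** Each $\sqrt{d_{ii'}}$ is even and subadditive. Hence, if $K$ is admissible for $\theta-\theta'$, then $K/2$ is admissible for $\theta$ or for $\theta'$, with the same $N$. With the subadditivity of $\sqrt V$, this proves the first assertion.

Conditioning on $\Lambda$ and using Lemma 2.5(ii), we have
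$$|\phi(\theta)|\le E\exp\Big(-\frac12\sum_{v\in\Lambda}\big(1-|Ee^{\mathrm i\theta Y_v}|^2\big)\Big)\le Ce^{-c\sqrt{V(\theta)}}.$$
It remains to show that $|\phi(\theta)|\le Ce^{-cK}$ for every admissible integer $K\ge1$. Take a corresponding $N$, and put $u=N\theta$.

*Step 1: interchanges in the first coordinate.* Classifying pairs by $i+i'\pmod q$, we find $KN^2$ disjoint pairs $p$ with $d_p(u)\ge K^2/q$. Let $R_p$ be the change in $S$ when the two levels of $p$ are interchanged in the first coordinate of $\Lambda$, the array $Y$ being fixed. These changes add, and performing each interchange independently with probability $1/2$ preserves the law. Since $|\sin Nx|\le N|\sin x|$,
$$|\phi(\theta)|\le E\prod_p|\cos(\theta R_p/2)|\le E\exp\Big(-\frac1{2N^2}\sum_p\sin^2(uR_p/2)\Big).$$
Split the pairs into $N^2$ groups of size $K$. By convexity, and since $e^{-x/2}\le1-x/4$ on $[0,1]$, some group $\mathcal P$ satisfies
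$$|\phi(\theta)|\le E\prod_{p\in\mathcal P}\Big(\frac78+\frac18\cos uR_p\Big)=Ee^{\mathrm iuZ},\qquad Z=\sum_{p\in\mathcal P}\nu_pR_p. \tag{2.6}$$
Here the $\nu_p$ are new independent variables, equal to $0$ with probability $7/8$ and to each of $\pm1$ with probability $1/16$. They all vanish with probability $(7/8)^K$. From now on, condition on $\pi_1$ and on a non-zero $\nu$, and fix $p=\{i,i'\}$ with $\nu_p\ne0$.

*Step 2: an induced matching.* Form a bipartite graph on two copies of $[q]$, joining $a$ to $b$ if $(\ell,a,b)\in L$ for some $\ell$ with $\pi_1\ell$ in a pair of $\mathcal P$. The graph is $2K$-regular. Given $Y$, the variable $Z$ is a sum over the edges $ab$ of functions of $(\pi_2a,\pi_3b)$.

The edges with $\pi_1\ell=i$ form a perfect matching, and their function is $(j,k)\mapsto\nu_p(Y_{i'jk}-Y_{ijk})$. Each of them is joined by an edge of the graph to at most $4K-2$ others. A greedy choice therefore gives an induced matching consisting of $3m$ of them, where
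$$m=\lfloor q/(12K)\rfloor\ge q/(24K).$$
Divide these edges into $m$ triples. In the $l$th triple, let $a_lb_l$ be the first edge, $a_l'$ the left end of the second, and $b_l'$ the right end of the third. The only edges among the $4m$ chosen vertices are the $a_lb_l$.

*Step 3: interchanges in the other coordinates.* Take independent fair bits $\xi_l,\eta_l$. Interchange $\pi_2a_l$ with $\pi_2a_l'$ if $\xi_l=1$, and $\pi_3b_l$ with $\pi_3b_l'$ if $\eta_l=1$. This preserves the law and changes $Z$ by
$$\sum_l(x_l\xi_l+y_l\eta_l\pm\Delta_l\xi_l\eta_l),\qquad \Delta_l=\Delta_{ii'}(\pi_2a_l,\pi_2a_l',\pi_3b_l,\pi_3b_l'),$$
where $x_l,y_l$ do not depend on the bits. For real $x,y,\Delta$,
$$\big|Ee^{\mathrm iu(x\xi_l+y\eta_l+\Delta\xi_l\eta_l)}\big|^2\le\frac{\cos^2(ux/2)+\cos^2(u(x+\Delta)/2)}2\le\frac{1+|\cos(u\Delta/2)|}2.$$
The modulus itself is thus at most $1-\frac18\sin^2(u\Delta/2)$.

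Given $\pi_2,\pi_3$, the $\Delta_l$ involve disjoint sets of cells and are independent. Put $T_l=\frac18E[\sin^2(u\Delta_l/2)|\pi_2,\pi_3]$. Then $\sum_lET_l=md_p(u)/8\ge K/192$, and Lemma 2.5(i) gives
$$\big|E[e^{\mathrm iuZ}|\pi_1,\nu]\big|\le Ee^{-\sum_lT_l}\le e^{-K/1920}.$$
Together with (2.6), this proves the lemma. □

**Lemma 2.7** *Let $f\in C^\alpha$ be non-degenerate, and put $\theta_0=1/(16\|f\|_\infty)$. For large $q$,*

(i) $\rho(\theta)\ge c\sqrt{q|\theta|}$ *if* $1/q\le|\theta|\le\theta_0$;

(ii) $\rho(\theta)\ge c\min(q|\theta|^{-\beta/2},q^{\alpha/2})$ *if* $|\theta|\ge\theta_0$.

**Proof.** We may assume $\theta>0$.

(i) Some box has a non-zero alternating sum of $f$. By continuity, $|\Delta_{ii'}(j,j',k,k')|\ge c$ whenever the six levels lie in suitable intervals of length $cq$. Also $|\Delta_{ii'}|\le8\|f\|_\infty$. Hence there is $c_1>0$ such that at least $c_1q^2$ pairs satisfy $d_{ii'}(u)\ge c_1^2u^2$ for $0<u\le2\theta_0$.

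Take $K=\varepsilon\sqrt{q\theta}$ and $N=\lceil\varepsilon/(c_1\sqrt\theta)\rceil$. For a small fixed $\varepsilon>0$, we have $N\theta\le2\theta_0$ and
$$qc_1^2(N\theta)^2\ge K^2,\qquad KN^2\le2\varepsilon\sqrt{q\theta}+2\varepsilon^3c_1^{-2}\sqrt{q/\theta}\le c_1q.$$
Thus $K$ is admissible.

(ii) For $y=(x_2,x_2',x_3,x_3')$, let
$$g_y(x)=f(x,x_2,x_3)-f(x,x_2',x_3)-f(x,x_2,x_3')+f(x,x_2',x_3').$$
These functions have a common Hölder constant. There are $\delta>0$ and a set $\Omega\subset[0,1]^4$ of positive measure on which the oscillation of $g_y$, $|x_2-x_2'|$ and $|x_3-x_3'|$ are all at least $\delta$.

The function $e^{\mathrm i\theta g_y(x)}$ is a product of four values of $e^{\pm\mathrm i\theta f}$. Replace each by its cell average, and denote the result for $x\in I_i$ by $G_i(y)$. The squared $L^2([0,1]^5)$ error of this replacement is at most $16V(\theta)/q^2$.

Let $q>1/\delta$, $y\in\Omega$ and $i\ne i'$. Then $G_i(y)\overline{G_{i'}(y)}=Ee^{\mathrm i\theta\Delta_{ii'}(j,j',k,k')}$, where $j,j',k,k'$ are the levels containing the coordinates of $y$. Since all $|G_i|\le1$, it follows that $\int_\Omega|G_i-G_{i'}|^2\le4d_{ii'}(\theta)$. The step function with values $G_i(y)$ has variance $q^{-2}\sum_{i<i'}|G_i(y)-G_{i'}(y)|^2$. With $\bar d=q^{-2}\sum_{i<i'}d_{ii'}(\theta)$, we obtain
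$$\int_\Omega\sum_iD_{I_i}(g_y)\,dy\le\frac{16V(\theta)}{q^2},\qquad \int_\Omega D_{[0,1]}(g_y)\,dy\le8\bar d+\frac{32V(\theta)}{q^2}.$$
One of the alternatives of Lemma 2.2(ii) holds on at least half of $\Omega$. Consequently
$$V(\theta)\ge cq^2\theta^{-\beta},\quad\text{or}\quad V(\theta)\ge cq^{1+\alpha},\quad\text{or}\quad\bar d\ge c_2q^{\alpha-1}.$$
The first two cases give the assertion. In the third, since $d_{ii'}\le1$, at least $c_2q^{1+\alpha}/2$ pairs satisfy $qd_{ii'}(\theta)\ge c_2q^\alpha$. For large $q$, the number $\sqrt{c_2}\,q^{\alpha/2}$ is then admissible with $N=1$. □

## 3 Proofs of Theorems 1.2–1.4

**Proof of Theorem 1.2.** If $f$ depends only on $x_1,x_2$, then for every array $S$ has the law of the sum of $f$ over independent uniform points, one in each square $I_i\times I_j$.

Let $\mathcal M$ be the set of centred laws of variance at most one, with a metric $\operatorname{dist}$ for weak convergence. Laws of variance exactly one are dense in $\mathcal M$, because missing variance can be supplied by a symmetric two-point component of arbitrarily small mass.

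Every such law is the law of an $L^2$ function of a uniform point $U\in[0,1]^2$. By approximation in $L^2$, we can choose smooth functions $u_n$, compactly supported in $(0,1)^2$, such that $\operatorname{Var}u_n(U)=1$ and the laws $\nu_n$ of $u_n(U)-Eu_n(U)$ are dense in $\mathcal M$. Extend each $u_n$ by zero to $\mathbb R^2$.

The continuous functions on $[0,1]^2$ for which
$$\|f\|_\omega=\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)}$$
is finite form a Banach space. Let $\mathcal B$ be the closure in it of the Lipschitz functions. Let $O_{n,k}$ consist of those $f\in\mathcal B$ such that, for some $q\ge k$, we have $s>0$ and $\operatorname{dist}(\mathcal L(W),\nu_n)<1/k$. This set is open. We show that it is dense.

Let $f_0$ have Lipschitz constant $B$, and let $0<\varepsilon<1$. Define a continuous staircase $\tau$ as follows. On $[i/q,i/q+\varepsilon/q^2]$ it increases linearly from $i/q$ to $(i+1)/q$, and on the rest of $I_i$ it is constant. Put
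$$f_q(x)=f_0(\tau(x_1),\tau(x_2))+q^{-1/2}u_n(qx).$$
In each square the first term equals a constant except with probability at most $2\varepsilon/q$, and it differs from that constant by at most $B/q$. Its contribution to $S$ therefore has variance at most $2\varepsilon B^2/q$. The second term contributes only in the square $I_0\times I_0$.

Hence, for $f=f_q$, the variable $\sqrt q(S-ES)$ is within $B\sqrt{2\varepsilon}$ in $L^2$ of a variable with law $\nu_n$. We can thus fix $\varepsilon$ so small that $f_q\in O_{n,k}$ for all $q\ge\max(k,2)$.

With $\varepsilon$ fixed, $\tau$ has Lipschitz constant $q/\varepsilon$ and moves points by at most $1/q$. Therefore $\|f_q-f_0\|_\infty\to0$, and an increment of $f_q-f_0$ over a distance $\delta$ is at most
$$C\min(q\delta,q^{-1})+C\min(q^{1/2}\delta,q^{-1/2})\le2C\min(\sqrt\delta,q^{-1/2}),$$
with $C$ independent of $q$. The hypotheses on $\omega$ give
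$$\sup_{0<\delta\le1}\frac{\min(\sqrt\delta,q^{-1/2})}{\omega(\delta)}\to0.$$
Thus $f_q\to f_0$ in $\mathcal B$, and $O_{n,k}$ is dense.

By Baire's theorem, some $f$ belongs to every $O_{n,k}$. Multiplying it by a positive constant, we may assume $\|f\|_\omega\le1$. The set of subsequential limit laws of $W$ is closed and contains every $\nu_n$, so it contains $\mathcal M$.

Finally, for $z'\in(z,z+\lambda)$, the centred law on $\{z',-1/z'\}$ has variance one and gives mass $1/(1+z'^2)$ to $z'$. The portmanteau theorem, followed by $z'\downarrow z$, gives the lower bound in (1.1). Cantelli's inequality gives the upper bound. □

**Proof of Theorem 1.3.** Let $0<\alpha<1$, and consider an integer sequence with
$$a(0)=0,\qquad a(l)-a(l-1)\in\{0,1\},\qquad a(l)\ge\alpha l.$$
Let $g$ be the distribution function of $\sum_{l\ge1}(a(l)-a(l-1))\xi_l2^{-l}$, where the $\xi_l$ are independent fair bits. This law has no atoms. It gives mass $2^{-a(l)}$ to each of $2^{a(l)}$ dyadic intervals of length $2^{-l}$. Hence $g\in C^\alpha$, $g(0)=0$ and $g(1)=1$. Moreover, $g$ takes values in $2^{-a(l)}\mathbb Z$ outside a set of measure $2^{a(l)-l}$.

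Let $f(x)$ be either $g(\min(x_1,x_2,x_3))$ or $g(x_1)$. Put
$$J=J(q)=\Big\lceil\frac{2\log_2q+5}{1-\alpha}\Big\rceil,$$
and suppose that $a(J)=\lceil\alpha J\rceil$. The sample point belonging to any fixed element of $L$ is uniform on the cube. Therefore
$$P(S\notin2^{-a(J)}\mathbb Z)\le3q^22^{a(J)-J}\le\tfrac14.$$
By Chebyshev's inequality, with probability at least $1/2$ the variable $S$ is one of the at most $4s2^{a(J)}+1$ points of this lattice within $2s$ of $ES$. Since $2^{a(J)}\le Cq^{2/\beta}$,
$$\max_{|z|\le2}P(W=z)\ge\frac c{1+sq^{2/\beta}}, \tag{3.1}$$
where $c$ depends only on $\alpha$.

(i) Take $a(l)=\lceil\alpha l\rceil$ and $f(x)=g(\min(x_1,x_2,x_3))$. Its alternating sum over the vertices of the cube has absolute value one, so $f$ is non-degenerate. Now use (3.1) and $s\le Cq$.

(ii) We choose integers $b_k,h_k$ recursively, starting with $b_1=0$, and write $q_k=2^{h_k}$. Given $b_k$, take $h_k\ge1$ so large that $h_k-b_k$ exceeds all earlier such differences and
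$$h_k-b_k\ge\alpha h_k,\qquad \varepsilon_{q_k}\le4^{-b_k}/k.$$
Then set $b_{k+1}=J(q_k)$. The sequence
$$a(l)=\max\Big(\lceil\alpha l\rceil,\ \max_k\big(\min(l,h_k)-b_k\big)\Big)$$
has the required properties. Take $f(x)=g(x_1)$.

Fix $k$, and put $q=q_k$, $n=h_k-b_k$ and $j=\lfloor n/\alpha\rfloor$. Since $\alpha\ge1/2$, we have $h_k\le j\le2h_k\le\alpha J$. For $h_k\le l\le J$, we have $a(l)=\max(\lceil\alpha l\rceil,n)$. Hence
$$a(h_k)=a(j)=n,\qquad a(J)=\lceil\alpha J\rceil.$$
Thus $g$ is constant on all but $2^n$ of the intervals $I_i$. On each exceptional interval it increases by $2^{-n}$, and the whole increase takes place in the initial part of length $2^{-j}$. By (2.2),
$$s^2\le q^2\,2^n\,2^{-j}\,2^{-2n}\le2\cdot2^{(2+\beta)b_k}q^{-\beta}.$$
As $\beta\le1$, (3.1) gives an atom in $[-2,2]$ of mass at least $c4^{-b_k}q^{-\gamma_0}$. For large $k$ this exceeds $\varepsilon_qq^{-\gamma_0}$.

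(iii) Let $f$ be a non-zero smooth function supported in $(0,1/2)^3$, and let
$$L=\{\ell\in[q]^3:\ell_1+\ell_2+\ell_3\equiv0\pmod q\}.$$
For even $q$, no element of $L$ has three odd coordinates. With probability $\binom q{q/2}^{-3}\ge8^{-q}$, each $\pi_r$ maps the odd levels onto $\{0,\dots,q/2-1\}$. On this event $S=0$. □

**Proof of Theorem 1.4.** Put $\varphi(t)=Ee^{\mathrm itW}$, so that $|\varphi(t)|=|\phi(t/s)|$. Let $t_q=sq^{2/\beta}$ if $\alpha<1$, and $t_q=e^{\varepsilon q}$ if $\alpha=1$, with $\varepsilon>0$ to be chosen. In every case of the theorem $t_q\to\infty$. We first prove that, for any fixed $\eta>0$ and sufficiently small $\varepsilon$,
$$\int_{-t_q}^{t_q}\sup_{|u-t|\le1}|\varphi(u)|^\eta\,dt\le C. \tag{3.2}$$

For $\alpha<1$, put $\Theta=q^{2/\beta}$ and
$$\mathcal A_k=\{\theta:|\theta|\le2\Theta,\ \rho(\theta)\le k\},\qquad k=1,2,\dots.$$
It suffices to cover $\mathcal A_k$ by $Ck^C$ intervals of length $1/s$. Lemma 2.6 then bounds the integral by $C\sum_kk^Ce^{-c\eta k}$. By the same lemma, any difference $u$ of two points of $\mathcal A_k$ satisfies $\rho(u)\le2k$.

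*Case 1: $\alpha<1$ and $f$ is non-degenerate.* Here $s$ has order $q$. For $k\ge cq^{\alpha/2}$ the covering is immediate, since $s\Theta\le Cq^{1+2/\beta}$. For smaller $k$, with $c$ suitably small, Lemma 2.7 shows that every difference satisfies
$$|u|\le Ck^2/q\qquad\text{or}\qquad|u|\ge ck^{-2/\beta}\Theta.$$
Cut $[-2\Theta,2\Theta]$ into $Ck^{2/\beta}$ intervals too short for the second alternative. The part of $\mathcal A_k$ in each has diameter at most $Ck^2/s$. This gives the covering.

*Case 2: $1/2\le\alpha<1$ and $f$ is degenerate.* We have $|Y_v-Y_v'|\le Hq^{-\alpha}$. Hence the definition of $V$ and (2.2) give $V(u)\ge cu^2s^2$ for $|u|\le q^\alpha/H$. Combining this with (2.4), every difference satisfies one of
$$|u|\le Ck/s,\qquad q^\alpha/H\le|u|\le Ckq^{\beta/2},\qquad|u|\ge ck^{-2/\beta}\Theta.$$
The assumption $\alpha\ge1/2$ is equivalent to $\beta/2\le\alpha$. Also $1/s\le Cq^{\beta/2}$ by Lemma 2.3.

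Cutting as in Case 1, we obtain $Ck^{2/\beta}$ parts of diameter at most $Ckq^\alpha$. Cut each into $Ck$ parts of diameter less than $q^\alpha/H$. Only the first alternative is possible within these parts, so each has diameter at most $Ck/s$. This again gives the covering.

*Case 3: $\alpha=1$.* Suppose that $\rho(\theta)\le k$, where $1\le k\le cq$ and $c$ is small. Then (2.4) gives $|\theta|\le Ck$. If $f$ is degenerate, then $s\le C$ by (2.2), so $s|\theta|\le Ck$.

If $f$ is non-degenerate and $k\le c\sqrt q$, Lemma 2.7 gives $s|\theta|\le Ck^2$. For larger $k$ we have $s|\theta|\le Cqk\le Ck^3$. Thus, in both situations, Lemma 2.6 yields
$$|\varphi(t)|\le Ce^{-c|t|^{1/3}}+Ce^{-cq}.$$
This proves (3.2) when $\varepsilon<c\eta$.

We now derive (1.2). By Lemma 2.4, there is a fixed $y\in(0,1/2]$ such that the entire function $\varphi$ is bounded by $C$ on the strip $|\operatorname{Im}w|\le2y$.

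We use the two-constants theorem [12] in the following form. If a function is analytic near a closed half-disc, bounded by $1$ on it and by $m\le1$ on its diameter, then it is bounded by $m^\eta$ at the midpoint of the perpendicular radius. Here $\eta>0$ is an absolute constant. Applying this to the two half-discs with centre $t$ and radius $2y$ gives
$$|\varphi(t\pm\mathrm iy)|\le C\sup_{|u-t|\le1}|\varphi(u)|^\eta. \tag{3.3}$$

Esseen's inequality [4] states that a finite positive measure $\nu$ gives every closed interval of length $1/T$ mass at most $CT^{-1}\int_{-T}^T|\hat\nu(t)|\,dt$. Apply it with $T=t_q$ to the measures $e^{\pm yx}P(W\in dx)$, whose Fourier transforms are $\varphi(t\mp\mathrm iy)$. By (3.2) and (3.3), both give such intervals mass at most $C/t_q$. Covering $[z,z+\lambda]$ by at most $\lambda t_q+1$ of these intervals, we obtain
$$P(z\le W\le z+\lambda)\le Ce^{-y|z|}(\lambda+1/t_q).$$

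For $\alpha<1$ and non-degenerate $f$, we have $1/t_q\le Cq^{-\gamma_1}$ by (2.2). For $1/2\le\alpha<1$ and any non-constant $f$, Lemma 2.3 gives $1/t_q=o(q^{-\gamma_0})$. For $\alpha=1$, we have $1/t_q=e^{-\varepsilon q}$. This proves (i)–(iii).

It remains to prove asymptotic normality for $\alpha\ge1/2$. For continuous $f$, He and Qian [6, Theorem 3.5] show that $q(\hat\mu-\mu)$ converges in law to $N(0,\|f_{\rm rem}\|^2)$. With (2.2), this settles the non-degenerate case.

If $f$ is degenerate, then $W=\sum_{v\in\Lambda}(Y_v-EY_v)/s$. Given $\Lambda$, the summands are independent, centred and bounded by $C/(s\sqrt q)$, which tends to zero by Lemma 2.3. Apply (2.1) with $h_v=s^{-2}\operatorname{Var}Y_v$. It shows that $\operatorname{Var}(W|\Lambda)$ has mean one and variance at most $4\max_vh_v\to0$. The Berry–Esseen theorem, applied conditionally on $\Lambda$, completes the proof. □
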